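# On the Global Convergence of Transformers with Learned Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient descent trains an encoder-only shallow Transformer to zero loss in a regime where attention is learned: the standard $d_m^{-1/2}$ scaling with neural tangent kernel (NTK) initialization. In this regime the motion of the attention logits does not vanish with the width, and softmax saturation can bring the tangent kernel arbitrarily close to singularity. We show that saturation is never permanent. Under a geometric condition that allows arbitrarily many sequences and shared tokens, the loss decays linearly for all labels, at a rate per unit time independent of the width. The key step uses the non-smoothness of the ReLU kernel to limit the distance travelled by time $t$ to $o(\sqrt{\log t})$. It also gives global convergence for reversible Transformers of any depth followed by a wide ReLU layer. Finally, we construct data on which the $d_m^{-1/2}$ scaling is exponentially slower than the $d_m^{-1}$ scaling at every large width.

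## 1 Introduction

Transformers (Vaswani et al., 2017) learn where to attend. Yet their global convergence guarantees for general data usually rest on showing that the hidden features hardly change. To see the difficulty, consider self-attention of width $d_m$ on $d_s$ tokens $X\in\mathbb R^{d_s\times d}$:
$$\sigma_s(XMX^\top)\,XW_V^\top,\qquad M=\tau_0W_Q^\top W_K,\qquad W_Q,W_K,W_V\in\mathbb R^{d_m\times d},$$
where $\sigma_s$ is the row-wise softmax. Wu et al. (2023) follow this layer by ReLU, pooling and a linear output. They prove convergence in two settings:

- LeCun or He initialization, with $\tau_0=d_m^{-1/2}$ or $\tau_0=d_m^{-1}$. Their conditions keep the last hidden layer close to its initial value.
- NTK initialization with $\tau_0=d_m^{-1}$. Here $M\to0$ as the width grows, so attention becomes averaging.

The remaining combination, NTK initialization with $\tau_0=d_m^{-1/2}$, is different. A bounded change of the weights now changes $M$ by order one, and attention learns on the same time scale as the rest of the network. If it concentrates on a token shared by two sequences, their representations almost coincide and the gradients that could separate them almost vanish. More width does not prevent this. We therefore ask:

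<p align="center"><i>Does gradient descent still reach a global minimum when it is free to reshape the attention?</i></p>

We answer positively, without assuming a small initial loss or a bounded or convergent trajectory.

- *Initialization:* In the remaining combination, gradient descent converges linearly for arbitrary labels (Theorem 1). The number of sequences may far exceed $d$, and they may share tokens.
- *Architecture:* The proof applies to any smooth encoder that keeps inputs distinct in a mild quantitative sense (Proposition 1). This includes reversible Transformers of any depth, from any initial encoder weights (Theorem 2).
- *Scaling:* On an explicit dataset, $\tau_0=d_m^{-1}$ converges in polynomial time, while $\tau_0=d_m^{-1/2}$ first stays on an exponentially long plateau (Theorem 3). Thus the kernel at initialization does not control training in this regime.

## 2 Related work

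**Convergence of Transformers:** Wu et al. (2023) obtain polynomial width requirements. Their eigenvalue bound needs $N\le d$, as Arda et al. (2026) observe. Song et al. (2024) impose conditions on the initial weights, and Arda et al. project the iterates onto a neighborhood of them. In mean-field limits, Gao et al. (2024) and Petit et al. (2026) prove optimality provided that the flow converges, while Barboni et al. (2026) assume a small initial loss. Analyses that track learned attention, such as Nichani et al. (2024) and Goel et al. (2026), treat particular data models. We know of no earlier unconditional guarantee for arbitrary labels in a regime where attention moves by order one.

**Feature learning, bottlenecks:** Hron et al. (2020) and Bordelon et al. (2024) study wide limits of attention. Littwin et al. (2021) show that a bottleneck in front of a wide layer learns features. They derive the limiting equations for smooth activations, but not their global convergence. Chen et al. (2022) prove convergence with feature learning when the inputs of the trained layer are fixed and linearly independent. Softmax policy gradient offers a parallel to our results: it converges globally (Mei et al., 2020) but can take exponential time (Li et al., 2021).

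**Non-smooth kernels:** The ReLU tangent kernel resembles the Laplace kernel (Geifman et al., 2020), whose favorable landscape for feature selection was identified by Ruan et al. (2021). Our Lemma 1 is a form of local nondeterminism (Berman, 1973). Its proof adapts the activation-flipping argument found in Oymak and Soltanolkotabi (2020). We treat non-smooth gradient flows as in Bolte and Pauwels (2021). The main new ingredient is Lemma 5.

## 3 Problem setting

### 3.1 Notation

We write $m=d_m$ and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors, including collections of parameters, and spectral for matrices. The training set is $(X_n,y_n)_{n\in[N]}$ with $N\ge2$, and the tokens $x_{n,i}\in\mathbb R^d$ are the rows of $X_n$.

### 3.2 Model formulation

We use the model of Wu et al. (2023), with pooling written as a sum, as in their proofs:
$$\beta_{n,i}=\sigma_s(X_nM^\top x_{n,i}),\qquad z_{n,i}=X_n^\top\beta_{n,i},$$
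$$f_n=\sum_{i=1}^{d_s}g(z_{n,i}),\qquad g(z)=\frac1{\sqrt m}\sum_{j=1}^m w_j\,\sigma_r(v_j^\top z).\tag{1}$$
Here $\sigma_r$ is ReLU, the $v_j$ are the rows of $W_V$, and the $w_j$ are the output weights. Under NTK initialization, all weights are independent $\mathcal N(0,1)$.

We call $g$ the *readout*, with parameters $h=(w_j,v_j)_j$. The map from $\xi=(W_Q,W_K)$ to the *outputs* $z_{n,i}$ is the *encoder*. Put $\theta=(\xi,h)$, $r=f-y$ and $\ell=\frac12\|r\|^2$. Gradient descent (GD) is
$$\theta^{k+1}=\theta^k-\gamma J^\top r(\theta^k),$$
where $J$ is a Jacobian of $f$ at $\theta^k$ given by the chain rule. At a zero pre-activation, any ReLU slope in $[0,1]$ may be used.

## 4 Main results

We first state a result for general encoders, and then verify its conditions for shallow and deep Transformers.

### 4.1 General framework for convergence analysis

In (1), let the outputs $z_{n,i}(\xi)\in\mathbb R^d$ be arbitrary $C^1$ functions of a parameter $\xi$ of any finite dimension. Let $\Xi$ be a compact set of initial values.

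**Definition 1.** The encoder is *$B$-regular*, for $B\ge2$, if the following hold for all $\xi^0\in\Xi$ and all $\xi$, with $\varrho=\|\xi-\xi^0\|$.

- **(E1)** Any two outputs $z,z'$ at $\xi$ satisfy $B^{-1}\le\|z\|\le B$ and $\|z-z'\|\le B\sin\angle(z,z')$.
- **(E2)** $\|D_\xi z_{n,i}\|\le Be^{B\varrho^2}$.
- **(E3)** $\|z_{n,i}-z_{n',i'}\|\ge B^{-1}e^{-B\varrho^2}$ whenever $n\ne n'$.

**Remark:** Condition (E1) compensates for the absence of a bias in $g$. It holds for bounded outputs with a coordinate equal to one. Condition (E3) allows different inputs to merge very quickly as the parameters grow.

**Proposition 1.** *Fix $N,d_s,d,B$, labels $y\in\mathbb R^N$ and $\delta\in(0,1)$. There are $\lambda,R,m_0>0$ such that, for every $m\ge m_0$ and every $B$-regular encoder, some $\gamma_0>0$ has the following property. With probability at least $1-\delta$ over the initial readout, for all $\xi^0\in\Xi$, $\gamma\le\gamma_0$ and $k\ge0$,*
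$$\ell(\theta^k)\le5\cdot2^{-\lambda\gamma k}\,\ell(\theta^0),\qquad\|\theta^k-\theta^0\|\le R.\tag{2}$$

**Proof sketch:** In the limit of small steps and large width, we cluster the outputs at a scale comparable to $1/t$. The part of the residual that is visible between clusters is controlled by the gradient. The remaining part interacts with its own past through the derivative of a squared norm, which has a favorable sign after integration. The cross terms are too large at any single scale, but they become small after averaging over many scales. This gives $\int_0^\infty(\ell(t)-\ell(\infty))\,dt<\infty$, and hence a path length of $o(\sqrt{\log t})$. By (E3), the kernel then degenerates too slowly to stop the descent.

### 4.2 NTK initialization under the $d_m^{-1/2}$ setting

**Assumption 1.** For each pair $n\ne n'$ there are $u,u'\in\mathbb R^d$ such that

- (a) $X_nu=X_{n'}u=\mathbf 1$;
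- (b) $X_nu'\ge0\ge X_{n'}u'$ entrywise, and these two vectors are not both zero.

**Remark:** The convex hulls of two sequences may touch. Two examples follow.

1. The distinct tokens of any two sequences are linearly independent, and no two sequences have the same set of tokens. Take $u'$ equal to $\pm1$ on one unshared token and zero on the other tokens of the pair. If each (word, position) pair has a generic embedding and $d\ge2d_s$, this covers *every* set of distinct strings, over a vocabulary of any size.
2. Tokens are sums of generic word and position embeddings, $d\ge3d_s$, and no two sentences have the same set of words. Take $u$ equal to one on positions and zero on the words of the pair, and let $u'$ detect an unshared word.

**Theorem 1.** *Under Assumption 1, for all labels and all $\delta\in(0,1)$, there are $\lambda,R,m_0>0$ depending only on the data and $\delta$ such that the following holds. For every $d_m\ge m_0$ and $0<\tau_0\le d_m^{-1/2}$ there is $\gamma_0>0$ such that, with probability at least $1-\delta$ over the NTK initialization, GD on all parameters satisfies (2) for every $\gamma\le\gamma_0$.*

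**Proof sketch:** Each softmax weight is at least $ce^{-C\|M\|}$. Assumption 1(b) turns this into (E3).

**Corollary 1.** *Theorem 1 also holds in the following two variants.*

- *(a) There are a fixed number $H$ of heads and a skip connection, so that the pre-activations are $W_Ex_{n,i}+\sum_{a\le H}W_V^aX_n^\top\beta^a_{n,i}$.*
- *(b) The scaling is $\tau_0=d_m^{-1}$ and $W_Q,W_K$ use the larger step size $d_m\gamma$.*

### 4.3 Deep reversible Transformers

Let $\mathsf n(x)=x/\sqrt{1+\|x\|^2}$, a regularized RMS normalization. A reversible Transformer (Gomez et al., 2017; Kitaev et al., 2020) starts from $(X,X)$ and applies sublayers
$$(A,A')\mapsto\big(A',\,A+\mathcal F(A')\big).$$
Each $\mathcal F$ applies $\mathsf n$ to the rows, followed by multi-head softmax attention or a GELU feed-forward block. We flatten the final state into a vector $\zeta_n$ and predict $f_n=g(\mathsf n(\zeta_n),1)$. All weights are trained.

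**Theorem 2.** *Fix any such encoder, any compact set $\Xi$ of initial encoder weights, any pairwise distinct inputs, any labels and $\delta\in(0,1)$. Then the conclusion of Proposition 1 holds, with $\lambda,R,m_0$ independent of the readout width.*

**Remark:** The depth, the number of heads and the encoder widths are unrestricted. Only the readout must be wide.

### 4.4 Separation between the scaling schemes

For small $\epsilon>0$ put $\eta=\epsilon^7$, and define linearly independent tokens in $\mathbb R^5$:
$$x_0=2e_1,\quad x_1=e_1+\eta e_2,\quad x_2=e_1+\eta e_3,\quad x_3=-2e_1+\eta e_4,\quad x_4=-(2-\epsilon)e_1+\eta e_5.$$
Take the sequences $(x_0,x_1)$, $(x_0,x_2)$, $(x_3,x_4)$ with labels $1,-1,\epsilon^{-2}$. Assumption 1 holds.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $C$ such that the following holds for all small $\epsilon$, all $d_m\ge m_0(\epsilon,\delta)$ and all sufficiently small $\gamma$. With probability at least $1-\delta$ over the NTK initialization, both scalings start with $\|M\|\le C$ and $JJ^\top\succeq\epsilon^CI$, and:*

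- *(a) for $\tau_0=d_m^{-1}$, we have $\ell(\theta^k)\le5\cdot2^{-\epsilon^C\gamma k}\ell(\theta^0)$ for all $k$;*
- *(b) for $\tau_0=d_m^{-1/2}$, we have $\ell(\theta^k)\ge\frac12$ whenever $\gamma k\le e^{1/(4\epsilon)}$. If also $\gamma k\ge1/\epsilon$, then $M_{11}\ge1/(2\epsilon)$.*

**Proof sketch:** Fitting the third label pushes $M_{11}$ beyond $1/\epsilon$. The first two sequences then attend almost entirely to $x_0$, although their labels differ.

### 4.5 Discussion on convergence results

**Comparison of scaling schemes:** Wu et al. (2023) argue, from eigenvalue bounds and experiments, that $d_m^{-1/2}$ is faster at large width. Theorem 3 shows that under NTK initialization the order can reverse, by an exponential factor. Theorem 1 shows that even this plateau ends.

**Technical difficulty:** The usual argument needs a lower bound on the kernel along the trajectory. With shared tokens, the smallest eigenvalue of the readout kernel can decay exponentially in $\|M\|$. The energy identity alone gives $\|M\|=O(\sqrt t)$ at large width, and hence a lower bound of order $e^{-C\sqrt t}$. This is integrable in time and does not force convergence. The improvement from $\sqrt t$ to $o(\sqrt{\log t})$ has to be proved without any bound on that eigenvalue.

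## 5 Conclusion

Global convergence of these Transformers does not require attention to stay near its initial value. Learning can saturate the softmax and delay training exponentially, but a wide ReLU readout prevents the parameters from escaping to infinity. Explicit width bounds, and data that a finite attention matrix can confuse, remain open.

# Appendix

Appendix A collects background. Appendix B proves the convergence results, Appendix C proves the separation, and Appendix D states limitations.

## A Theoretical background

We use three classical facts.

- **(F1)** The empirical law of an i.i.d. sample with finite second moment converges almost surely to the true law in the Wasserstein distance $\mathcal W_2$.
- **(F2)** For a VC class $\mathcal C$, i.i.d. $\omega_j$ and square-integrable $\varphi$, the expectation of $\sup_{E\in\mathcal C}|m^{-1/2}\sum_{j\le m}((\varphi1_E)(\omega_j)-\mathbb E\varphi1_E)|$ is bounded uniformly in $m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Sets defined by one polynomial inequality of bounded degree form a VC class.
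- **(F3)** Hardy's inequality: the operator $\omega\mapsto t^{-1}\int_0^t\omega$ has norm $2$ on $L^2(0,\infty)$.

**Gradient flow.** A *flow* is a locally absolutely continuous curve with $\dot\theta=-J^\top r$ almost everywhere, where $J$ is a Jacobian at $\theta(t)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Applied to the pre-activations, this gives $\dot r=J\dot\theta$ almost everywhere, for every choice of slopes. With $s(t)=\int_0^t\|\dot\theta\|$, it follows that
$$\dot\ell=-\|\dot\theta\|^2,\qquad(s(t')-s(t))^2\le(t'-t)(\ell(t)-\ell(t'))\quad(t\le t').\tag{3}$$

**The readout kernel.** Let $\mathcal Z=\{z:B^{-1}\le\|z\|\le B\}$. For standard Gaussian $(w,v)$, regard
$$\phi(z)=\big(\sigma_r(v^\top z),\ wz1\{v^\top z>0\}\big)$$
as an element of $L^2$. With $\alpha=\angle(z,z')$,
$$K(z,z'):=\langle\phi(z),\phi(z')\rangle=\frac{\|z\|\|z'\|}{2\pi}\big(\sin\alpha+2(\pi-\alpha)\cos\alpha\big).$$
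This function is Lipschitz on $\mathcal Z^2$, so $\|\phi(z)-\phi(z')\|^2\le C\|z-z'\|$.

For a signed measure $\nu$, write $\nu(\psi)=\int\psi\,d\nu$, $\Phi\nu=\int\phi\,d\nu$ and $\|\nu\|_K=\|\Phi\nu\|$. For $q\in\mathbb R^N$, put $\nu[q]=\sum_{n,i}q_n\delta_{z_{n,i}}$. Let $\bar N=Nd_s$.

## B Proof for convergence analysis

### B.1 Auxiliary lemmas

**Lemma 1 (Roughness of the kernel).** *Let $\nu$ be a signed measure and $\psi$ a function on a set of at most $\bar N$ points satisfying (E1). Then*
$$|\nu(\psi)|\le C\|\nu\|_K\Big(\max|\psi|+\max_{z\ne z'}\frac{|\psi(z)-\psi(z')|}{\|z-z'\|^{1/2}}\Big).$$
*The constant depends only on $\bar N$ and $B$, and is polynomial in $B$ for fixed $\bar N$.*

*Proof.* List the distinct points as $z_1,z_2,\dots$. For $l\ge2$, let $z_l'$ be a nearest earlier point and $\rho_l=\|z_l-z_l'\|$. The measures
$$\nu_1=\delta_{z_1},\qquad\nu_l=\rho_l^{-1/2}(\delta_{z_l}-\delta_{z_l'})$$
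form a basis, with $\|\nu_l\|_K\le C$ and $\|\nu_1\|_K\ge1/B$. We claim that, for all real $c_j$,
$$\Big\|\delta_{z_l}+\sum_{j<l}c_j\delta_{z_j}\Big\|_K^2\ge c\rho_l.\tag{4}$$

The left side is at least $\mathbb E\|G(v)\|^2$, where
$$G(v)=z_l1\{v^\top z_l>0\}+\sum_{j<l}c_jz_j1\{v^\top z_j>0\}.$$
Write $\hat z=z/\|z\|$ and $v=t\hat z_l+v^\perp$. By (E1), for $j<l$ the Gaussian $\hat z_j^\top v^\perp$ has standard deviation at least $\rho_l/B$. Set $\eta=\rho_l/(2B\bar N)\le1/2$ and
$$E=\{|t|<\eta\}\cap\{|\hat z_j^\top v^\perp|>\eta\text{ for all }j<l\}.$$
Independence and a union bound give $\mathbb P(E)\ge\frac12\mathbb P(|t|<\eta)\ge c\rho_l$.

The reflection $t\mapsto-t$ preserves $E$ and the Gaussian law. On $E$ it flips the indicator of $z_l$ and no other, so it changes $G$ by $\pm z_l$. Hence $\mathbb E\|G\|^2\ge\mathbb P(E)\|z_l\|^2/4$, which proves (4).

By (4), each $\Phi\nu_l$ is at distance at least $c$ from the span of its predecessors. Their Gram matrix therefore has bounded entries and determinant bounded below, so its smallest eigenvalue is bounded below. Writing $\nu=\sum_l\alpha_l\nu_l$, we get $\sum_l|\alpha_l|\le C\|\nu\|_K$. Each $|\nu_l(\psi)|$ is at most the bracket in the statement. All the constants $C$ and $1/c$ above are polynomial in $B$. ∎

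**Lemma 2 (Wide readout).** *For each $\delta$ there are $\Lambda$ and compact sets $\mathcal G_m$ of initial readouts, of probability at least $1-\delta$, such that the following hold uniformly over $h^0\in\mathcal G_m$.*

- *(a) $\sup_z\|m^{-1/2}\sum_jw_j^0v_j^01\{z^\top v_j^0>0\}\|\le\Lambda$. In particular, the initial $g$ is $\Lambda$-Lipschitz.*
- *(b) For fixed $R$ and $m\to\infty$, we have $\langle\nabla_hg(z;h),\nabla_hg(z';h')\rangle=K(z,z')+o(1)$, uniformly over $z,z'\in\mathcal Z$, all slopes, and all $h,h'$ within distance $R$ of $h^0$.*

*Proof.* By (F1), (F2) and Markov's inequality, there are $\Lambda$ and $\epsilon_m\to0$ such that, with probability greater than $1-\delta$, part (a) holds and the empirical law of the neurons is within $\mathcal W_2$-distance $\epsilon_m$ of the Gaussian law. Let $\mathcal G_m$ be a compact subset of this event with probability at least $1-\delta$.

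For (b), it suffices to consider sequences with $z_m\to z$ and $z_m'\to z'$. Couple a uniform index $j\in[m]$ with a Gaussian $(w,v)$ so that $(w_j^0,v_j^0)$ is within $\epsilon_m$ of $(w,v)$ in $L^2$. Then $(w_j,v_j)$ is within $\epsilon_m+R/\sqrt m$ of it.

Since $v^\top z\ne0$ almost surely, the slope $\dot\sigma_j$ at $v_j^\top z_m$ differs from $1\{v^\top z>0\}$ with probability $o(1)$. Thus
$$\big(\sigma_r(v_j^\top z_m),\ w_j\dot\sigma_jz_m\big)-\phi(z)\to0\quad\text{in }L^2.$$
The same holds for $h'$ and $z'$. The inner product in (b) is the expected inner product of these two random vectors. ∎

Suppose the outputs satisfy (E1), and outputs of different sequences are at least $b\le1$ apart. Apply Lemma 1 to the indicator of the outputs of sequence $n$. It gives $|q_n|\le Cb^{-1/2}\|\nu[q]\|_K$. By Lemma 2(b), whenever $\|h-h^0\|\le R$,
$$JJ^\top\succeq(cb-o(1))I,\tag{5}$$
where $1/c$ is polynomial in the constant of (E1).

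**Lemma 3 (Discretization).** *Fix the network.*

- *(a) Let $\mathcal I$ be compact and $T,\eta>0$. For small $\gamma$, every GD run from $\mathcal I$ admits a flow from $\mathcal I$ with $\|\theta^k-\theta(\gamma k)\|\le\eta$ for $\gamma k\le T$.*
- *(b) Suppose all Jacobians on a compact set $\mathcal B$ satisfy $JJ^\top\succeq\lambda I$, with $\lambda>0$. For small $\gamma$, every run with $\theta^0,\dots,\theta^k\in\mathcal B$ satisfies $\ell(\theta^k)\le5\cdot2^{-\lambda\gamma k}\ell(\theta^0)$.*

*Proof.* For (b), we first show that for small $\gamma$,
$$\|r(\theta^k)\|\le(e^{-\lambda\gamma k}+0.1)\|r(\theta^0)\|\qquad\text{if }\gamma k\le2/\lambda.\tag{6}$$
Otherwise, take violating runs with $\gamma_l\to0$. Interpolate them linearly to curves $\theta_l$ on $[0,T_l]$, extended constantly afterwards. We may assume $T_l\to T$. Put $\rho_l=\|r(\theta_l(0))\|>0$. The discrete Grönwall inequality gives $\|r(\theta_l)\|+\|\dot\theta_l\|\le C\rho_l$.

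Let $\alpha(\theta)$ be the vector of all pre-activations and $o=\sigma_r(\alpha)$. Then $r=\mathsf R(\theta,o)$ with $\mathsf R$ smooth. Moreover
$$J=\partial_1\mathsf R+\partial_2\mathsf R\,S\,D\alpha,$$
where $S$ is the diagonal matrix of slopes. Pass to a subsequence along which:

- $\theta_l\to\theta$ and $r(\theta_l)/\rho_l\to\hat r$ uniformly;
- the increments from time zero of $\theta_l$, $\alpha(\theta_l)$ and $o(\theta_l)$, divided by $\rho_l$, converge uniformly to Lipschitz curves $\hat\theta,\hat\alpha,\hat o$;
- the derivatives of all these curves converge weak-$*$, and the slopes used by GD converge weak-$*$ to some $S(t)$;
- $\alpha(\theta_l(0))/\rho_l\to b$, with coordinates in $[-\infty,\infty]$.

Consider one coordinate. Where $b+\hat\alpha>0$, we have $S=1$ and $\dot{\hat o}=\dot{\hat\alpha}$. Where $b+\hat\alpha<0$, we have $S=0$ and $\dot{\hat o}=0$. If $b+\hat\alpha$ vanishes somewhere, then $b$ is finite and $\hat o=\sigma_r(b+\hat\alpha)-\sigma_r(b)$, so both derivatives vanish almost everywhere on the zero set. Thus $\dot{\hat o}=S\dot{\hat\alpha}$ almost everywhere.

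The slopes $S(t)$ are admissible at $\theta(t)$, and all the other factors in $J$ converge uniformly. Therefore $\dot{\hat r}=J\dot{\hat\theta}$ and $\dot{\hat\theta}=-J^\top\hat r$ on $[0,T]$, for a Jacobian $J$ at $\theta(t)\in\mathcal B$. This gives $\|\hat r(T)\|\le e^{-\lambda T}$, a contradiction.

When $\lambda\gamma\le1$, (6) shows that each block of $\lceil1/(\lambda\gamma)\rceil$ steps halves $\|r\|$. Hence $\|r(\theta^k)\|\le2.2\cdot2^{-\lambda\gamma k/2}\|r(\theta^0)\|$, which proves (b).

For (a), take the same limit with $\rho_l=1$, stopping the runs when they leave a large ball. Every limit is a flow. By (3), flows stay within $(T\max_{\mathcal I}\ell)^{1/2}$ of $\mathcal I$, so the stopping does not occur for small $\gamma$. This argument also shows that flows exist for all time. ∎

### B.2 Limit trajectories cannot escape

**Lemma 4 (Compactness).** *Consider flows of widths $m\to\infty$, each with its own $B$-regular encoder and started in $\Xi\times\mathcal G_m$. Along a subsequence, the outputs, the residual $r$ and the length $s$ converge locally uniformly in time. With $\nu_t=\nu[r(t)]$, the limit has the following properties.*

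- **(L1)** *We have $f_n(t):=r_n(t)+y_n=\sum_ig_t(z_{n,i}(t))$, where $g_0$ is Lipschitz on $\mathcal Z$ and*
$$g_t(z)=g_0(z)-\int_0^t\langle\Phi\nu_u,\phi(z)\rangle\,du.$$
- **(L2)** *For $t\le t'$, the inequality in (3) holds, and $\int_t^{t'}\|\nu_u\|_K^2\,du\le\ell(t)-\ell(t')$.*
- **(L3)** *The outputs satisfy (E1), and they satisfy (E3) with $\varrho=s(t)$.*

*Proof.* The initial losses are bounded by Lemma 2(a). On a bounded time interval, (3) makes the lengths bounded and equicontinuous. By (E2), the outputs are equicontinuous too. Lemma 2(b) gives, uniformly in $z\in\mathcal Z$ and for almost every time in the interval,
$$\partial_tg(z)=-\langle\Phi\nu_t,\phi(z)\rangle+o(1),\qquad\|\dot h\|^2=\|\nu_t\|_K^2+o(1).\tag{7}$$
So, up to $o(1)$, the readouts are uniformly Lipschitz in $(t,z)$. The Arzelà–Ascoli theorem and a diagonal argument give convergence of the readouts, outputs and lengths, and hence of $r$. Now pass to the limit in (3), (7), (E1) and (E3). ∎

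The next lemma is the core of the paper. It does not use (E3).

**Lemma 5 (No escape).** *For every such limit, $F(t)=\ell(t)-\ell(\infty)$ is integrable on $[0,\infty)$, and $s(t)^2=o(\log t)$.*

*Proof.* Constants $C$ below depend only on $N,d_s,B$. Fix an integer $L$, to be chosen at the end.

*Step 1: clusters.* For $t\ge4^L$ and $j\in[L]$, put $b_j=4^j/t\le1$. Join two indices $(n,i)$ when their outputs are at distance at most $b_j$, and call the connected components *blocks*. Let $a_j\ge0$ be the largest distance between two outputs that does not exceed $b_j$. Blocks have diameter at most $\bar Na_j$, and different blocks are more than $b_j$ apart.

Put $\chi_j=(a_j/b_j)^{1/2}$. Each $a_j$ is one of at most $\bar N^2$ distances $D$, and $\sum_{j:\,b_j\ge D}(D/b_j)^{1/2}\le2$. Hence
$$\sum_{j=1}^L\chi_j(t)\le2\bar N^2\quad\text{for every }t,\text{ whatever }L\text{ is}.\tag{8}$$

Fix $j$ until Step 5. Let $\Pi=\Pi_j(t)$ be the orthogonal projection of $\mathbb R^N$ onto
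$$\Big\{x:\ \sum_{(n,i)\in E}x_n=0\text{ for every block }E\Big\}.$$
It is measurable in $t$. It ranges over a finite set that depends only on $N$ and $d_s$. Split the residual as $r=p+q$, with $p=\Pi r$.

*Step 2: bounds on the two parts.* The vector $q$ has the same block sums as $r$, namely $\nu_t(1_E)$. These sums determine $q$ linearly, and there are finitely many partitions. Lemma 1 therefore gives
$$\|q\|\le Cb_j^{-1/2}\|\nu_t\|_K.\tag{9}$$

Given a function $\psi$, define $\tilde\psi$ on the outputs by subtracting, on each block, the value of $\psi$ at one point of that block. If $\Pi x=x$, then $\nu[x](\psi)=\nu[x](\tilde\psi)$.

Suppose $\psi$ is 1-Lipschitz. Then $|\tilde\psi|\le Ca_j$. Its Hölder quotient in Lemma 1 is at most $Ca_j^{1/2}$ within a block, and at most $Ca_jb_j^{-1/2}\le Ca_j^{1/2}$ across blocks. Write $\nu[p](\psi)=\nu_t(\tilde\psi)-\nu[q](\tilde\psi)$, and bound the two terms by Lemma 1 and (9). For any Lipschitz $\psi$, this yields
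$$|\nu[p](\psi)|\le C\operatorname{Lip}(\psi)\,a_j^{1/2}\|\nu_t\|_K.\tag{10}$$

*Step 3: the excess loss.* By (L2), $\|\nu_t\|_K$ is square integrable, so $\int_0^t\|\nu_u\|_K\,du=o(\sqrt t)$. For $z,z'$ in one block, $\|z-z'\|\le\bar N4^L/t$. By (L1),
$$|g_t(z)-g_t(z')|\le\operatorname{Lip}(g_0)\|z-z'\|+o(\sqrt t)\,\|z-z'\|^{1/2}\to0.$$
Since $x^\top f=\nu[x](\tilde g_t)$ whenever $\Pi x=x$, we get $\Pi f\to0$. Consequently
$$\|\Pi y\|\le\|r\|+\|\Pi f\|=\sqrt{2\ell(\infty)}+o(1).$$
The left side takes finitely many values. So there is $T_0\ge4^L$ such that $\frac12\|\Pi y\|^2\le\ell(\infty)$ for all $t\ge T_0$ and all $j\in[L]$. Using $\Pi y=\Pi f-p$, we obtain for $t\ge T_0$
$$F(t)\le\tfrac12\|r\|^2-\tfrac12\|\Pi y\|^2=\tfrac12\|q\|^2+p^\top f-\tfrac12\|\Pi f\|^2\le\tfrac12\|q\|^2+\nu[p](g_t).\tag{11}$$

*Step 4: the self-interaction has a sign.* Define
$$U_t=\int_{T_0}^t\Phi\nu[p(u)]\,du,\qquad\psi_t(z)=g_{T_0}(z)-\int_{T_0}^t\langle\Phi\nu[q(u)],\phi(z)\rangle\,du,$$
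where each integrand uses the outputs at time $u$. Then $g_t=\psi_t-\langle U_t,\phi(\cdot)\rangle$, and so
$$\int_{T_0}^T\nu[p](g_t)\,dt=\int_{T_0}^T\nu[p](\psi_t)\,dt-\tfrac12\|U_T\|^2.$$
We may discard the last term.

Put $\omega(t)=\sqrt t\,\|\nu_t\|_K$ and $\Lambda_0=\operatorname{Lip}(g_{T_0})$. By (9) and the Lipschitz continuity of $K$,
$$\|q\|\le C2^{-j}\omega,\qquad\operatorname{Lip}(\psi_t)\le\Lambda_0+C2^{-j}\int_{T_0}^t\omega.$$
Also $a_j^{1/2}\|\nu_t\|_K=2^j\chi_j\omega/t$. Integrating (11) and applying (10) gives
$$\int_{T_0}^TF\le C4^{-j}\int_{T_0}^T\omega^2+C\int_{T_0}^T\chi_j(t)\frac{\omega(t)}t\Big(2^L\Lambda_0+\int_{T_0}^t\omega\Big)dt.\tag{12}$$

*Step 5: averaging over scales.* Sum (12) over $j\in[L]$ and use (8). Bound the double integral by (F3), and the term containing $\Lambda_0$ by Cauchy–Schwarz. With $C_1$ independent of $L$, we find
$$L\int_{T_0}^TF\le C_1\Big(\int_{T_0}^T\omega^2+4^L\Lambda_0^2\Big).$$
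On the other hand, Fubini's theorem and (L2) give
$$\int_{T_0}^T\omega^2=T_0\int_{T_0}^T\|\nu_t\|_K^2\,dt+\int_{T_0}^T\!\!\int_u^T\|\nu_t\|_K^2\,dt\,du\le T_0F(T_0)+\int_{T_0}^TF.$$
Choose $L\ge2C_1$. Then $\int_{T_0}^TF\le T_0F(T_0)+4^L\Lambda_0^2$ for every $T$, so $F$ is integrable.

Finally, (L2) and the monotonicity of $F$ give
$$\big(s(2^{k+1})-s(2^k)\big)^2\le2^kF(2^k)\le2\int_{2^{k-1}}^{2^k}F.$$
The dyadic increments of $s$ are thus square summable, which implies $s(2^k)=o(\sqrt k)$. ∎

**Lemma 6.** *Every limit in Lemma 4 satisfies $\ell(t)\to0$ and $s(\infty)<\infty$.*

*Proof.* By Lemma 5 and (L3), outputs of different sequences are at least $t^{-1/2}$ apart for large $t$. As in (5), $\|\nu_t\|_K^2\ge ct^{-1/2}\ell(t)$. Then (L2) gives $\ell(t)-\ell(2t)\ge c\sqrt t\,\ell(2t)$, so $\ell(2t)\le\ell(t)/8$ for large $t$. Hence $\ell\to0$ and $\sum_k(2^k\ell(2^k))^{1/2}<\infty$. This sum bounds $s(\infty)-s(1)$. ∎

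### B.3 Proof of Proposition 1

Put $\mathcal I=\Xi\times\mathcal G_m$. By (E3) and (5), for each $R$ there is $\lambda(R)>0$ such that $JJ^\top\succeq\lambda(R)I$ within distance $R$ of $\mathcal I$, once $m$ is large. This is uniform over $B$-regular encoders.

*Flows have uniformly bounded length.* We claim that some $R_0$ bounds the length of every flow from $\mathcal I$, for all large $m$ and all $B$-regular encoders. Otherwise there are flows whose widths and lengths both tend to infinity. Take a limit as in Lemma 4. By Lemma 6, it has finite length $s_*$ and its loss tends to zero.

Put $\lambda_*=\lambda(s_*+2)$. For some fixed $T$, all late flows of the subsequence satisfy $s(T)\le s_*+\frac12$ and $\|r(T)\|\le\sqrt{\lambda_*}$. While $s\le s_*+2$ and $r\ne0$,
$$-\frac d{dt}\|r\|=\frac{\|\dot\theta\|^2}{\|r\|}\ge\sqrt{\lambda_*}\,\|\dot\theta\|.$$
The length after time $T$ is therefore at most $1$. This contradicts the choice of the flows.

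*Passing to GD.* Set $R=R_0+2$ and $\lambda=\lambda(R)$. Fix a large $m$ and an encoder. Let $\mathcal B$ be the closed $R$-neighborhood of $\mathcal I$, and let $G$ bound $\|J\|$ on $\mathcal B$. Every flow from $\mathcal I$ stays in $\mathcal B$, so it satisfies $\|r(t)\|\le e^{-\lambda t}\|r(0)\|$.

By Lemma 3(a), for small $\gamma$ each GD run reaches a step $k_0$ with $\|r(\theta^{k_0})\|\le\lambda/(9G)$, while staying within $R_0+1$ of $\theta^0$. If the run remains in $\mathcal B$ through a step $k\ge k_0$, then Lemma 3(b) and $\lambda\gamma\le1$ give
$$\|\theta^{k+1}-\theta^{k_0}\|\le\sqrt5\,\gamma G\,\|r(\theta^{k_0})\|\sum_{l\ge0}2^{-\lambda\gamma l/2}\le1.$$
By induction, $\|\theta^k-\theta^0\|\le R$ for all $k$. Applying Lemma 3(b) from step zero proves (2). ∎

### B.4 Proofs of Theorem 1, Corollary 1 and Theorem 2

We first record a criterion for (E1). Suppose $u^\top z=u^\top z'=1$, and write $z'=cz+e$ with $e\perp z$. Then $|1-c|\le\|u\|\|e\|$, so
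$$\|z\|\ge1/\|u\|,\qquad\|z-z'\|\le(1+\|u\|\|z\|)\,\|z'\|\sin\angle(z,z').\tag{13}$$

*Theorem 1.* Let $\Xi$ be the compact set of pairs $(W_Q,W_K)$ with
$$\|m^{-1}W^\top W-I\|\le m^{-1/4}\ \text{ for }W=W_Q,W_K,\qquad\|m^{-1/2}W_Q^\top W_K\|\le\Lambda.\tag{14}$$
By second-moment bounds, $\Xi$ has probability at least $1-\delta/2$ for large $\Lambda$ and $m$. At distance $\varrho$ from a point of $\Xi$,
$$\|M\|\le\tau_0\sqrt m\,(\Lambda+4\varrho)+\tau_0\varrho^2,\qquad\|D_\xi M\|\le C(1+\varrho).\tag{15}$$

Outputs are convex combinations of tokens, so Assumption 1(a) and (13) give (E1). Outputs are Lipschitz in $M$, so (15) gives (E2).

Every softmax weight is at least $\beta_*=d_s^{-1}\exp(-2\|M\|\max\|x_{n,i}\|^2)$. By Assumption 1(b),
$$u'^\top(z_{n,i}-z_{n',i'})\ge\beta_*\big(\|X_nu'\|_1+\|X_{n'}u'\|_1\big)\ge c\beta_*.$$
Together with (15), this gives (E3). The constant $B$ is independent of $m$ and of $\tau_0\le m^{-1/2}$. Apply Proposition 1 with $\delta/2$. ∎

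*Corollary 1.* For (a), use the concatenated outputs $(x_{n,i},X_n^\top\beta^1_{n,i},\dots,X_n^\top\beta^H_{n,i})$. Impose (14) on each head, and apply $u,u'$ to the second component.

For (b), the algorithm is GD with step $\gamma$ in the variable $\xi=m^{-1/2}(W_Q,W_K)$. In this variable, $\|M\|\le(2+\varrho)^2$ and $\|D_\xi M\|\le C(1+\varrho)$. In both cases the rest of the proof is unchanged. ∎

*Theorem 2.* There is one output $z_n=(\mathsf n(\zeta_n),1)$ per sequence, and (13) gives (E1).

The map $\mathsf n$ is bounded and 1-Lipschitz. Hence each $\mathcal F$, and its first derivatives in the state and in $\xi$, are bounded by a polynomial in $\|\xi\|$, uniformly in the state. It follows that $\zeta_n$ and $D_\xi\zeta_n$ are polynomially bounded, which gives (E2).

A sublayer has inverse $(A,A')\mapsto(A'-\mathcal F(A),A)$, whose Lipschitz constant is also polynomial in $\|\xi\|$. So $\|\zeta_n-\zeta_{n'}\|\ge1/\mathrm{poly}(\|\xi\|)$ for $n\ne n'$. Since $D\mathsf n(x)\succeq(1+\|x\|^2)^{-3/2}I$, a bound of the same form holds for $\|z_n-z_{n'}\|$. This gives (E3), and Proposition 1 applies. ∎

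## C Proof for the separation (Theorem 3)

Constants $C$ and $O(\cdot)$ depend only on $\delta$. We fix a small $\epsilon$ and then let $m$ be large. Write $n_j=\|(w_j^0,v_j^0)\|$. We work on a compact event of probability at least $1-\delta$ on which Theorem 1, Lemma 2 and (14) apply, and
$$m^{-1/2}\sum_jn_j^2\,1\{|e^\top v_j^0|\le\rho n_j\}\le C(1+\rho\sqrt m)\quad\text{for all unit }e\text{ and }\rho\ge0.\tag{16}$$
This bound follows from (F2), because each summand has expectation at most $C\rho$.

**Initialization and part (a).** There is $u$ with $u^\top x_l=1$ for all five tokens and $\|u\|\le C/\eta$. So (E1) holds with $B=C/\eta$. When $\|M\|\le C$, outputs of different sequences are at least $c\eta$ apart. Then (5) gives $JJ^\top\succeq\epsilon^CI$. This applies at initialization for both scalings.

For $\tau_0=1/m$, Theorem 1 confines the iterates to a neighborhood of the initial event whose radius is independent of $m$. By (15), $\|M\|\le1$ on this neighborhood for large $m$. Lemma 3(b) now proves (a).

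**Part (b).** Put $t_1=1/\epsilon$ and $T_*=e^{1/(4\epsilon)}$. By Lemma 3(a), it suffices to prove that every flow has $\ell\ge3/4$ on $[0,T_*]$ and $M_{11}\ge0.9/\epsilon$ on $[t_1,T_*]$. Throughout, $\|r\|\le C\epsilon^{-2}$.

*Step 1: the slope of the readout.* Let $I(t)=\int_0^t\|r\|$. Each neuron moves at speed at most $Cm^{-1/2}\|r\|\,\|(w_j,v_j)\|$. For $t\le T_*$ and large $m$, its displacement is thus at most $Cm^{-1/2}I(t)n_j$.

Compare $\nabla g(z)=m^{-1/2}\sum_jw_jv_j\dot\sigma_j$ with the sum in Lemma 2(a). The change in the products $w_jv_j$ contributes at most $CI(t)$. A slope can change only if $|z^\top v_j^0|/\|z\|\le Cm^{-1/2}I(t)n_j$, and (16) bounds the contribution of these neurons. Hence, for all $z\ne0$ and all admissible slopes,
$$\|\nabla g(z)\|\le C(1+I(t))\le C(1+t\epsilon^{-2}).\tag{17}$$

*Step 2: reduced equations on $[0,t_1]$.* Let $\Sigma_{n,i}$ be the covariance of the tokens of $X_n$ under $\beta_{n,i}$. The gradient of $\ell$ in $M$ is
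$$\Gamma=\sum_{n,i}r_n\,x_{n,i}\big(\Sigma_{n,i}\nabla g(z_{n,i})\big)^\top.$$
By (3) and (14),
$$\dot M=-m^{-1}(\Gamma W_K^\top W_K+W_Q^\top W_Q\Gamma)=-2\Gamma+o(1).$$

Here $\|\nabla g\|\le C\epsilon^{-3}$, and all token coordinates except the first are $O(\eta)$. So every entry of $\Gamma$ except $\Gamma_{11}$ is $O(\epsilon^2)$, and the corresponding entries of $M$ stay $O(1)$. With $\mu=M_{11}$, each logit is $\mu$ times the product of the two first coordinates, up to $O(\eta)$.

Let $\varsigma(x)=(1+e^{-x})^{-1}$, and define
$$G_\pm=g(\pm e_1),\qquad H_\Delta(\mu)=\sum_{q\in\{2,\,2-\Delta\}}\big(2-\Delta+\Delta\varsigma(q\Delta\mu)\big)\in[2,4]\quad(\Delta=1,\epsilon).$$
Homogeneity gives $z^\top\nabla g(z)=g(z)$. Therefore $\partial_1g=G_++O(\epsilon^4)$ at the outputs of the first two sequences, and $\partial_1g=-G_-+O(\epsilon^4)$ at those of the third. Also $K(\pm e_1,z)=\sigma_r(\pm e_1^\top z)+O(\eta)$ at all outputs. With (7), we obtain
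$$\begin{aligned}
f_1,f_2&=G_+H_1+O(\epsilon^4),&f_3&=G_-H_\epsilon+O(\epsilon^4),\\
\dot G_+&=-2H_1^2G_++O(\epsilon^4),&\dot G_-&=-r_3H_\epsilon+O(\epsilon^4),
\end{aligned}$$
$$\dot\mu=-2(r_1+r_2)G_+H_1'-2r_3G_-H_\epsilon'+O(\epsilon^2).$$

It follows that $G_+,r_1,r_2=O(1)$ and $G_-=O(\epsilon^{-2})$. Since $0<H_\epsilon'\le\epsilon^2$, the quantity $\tilde r=G_-H_\epsilon-\epsilon^{-2}$ satisfies
$$\dot{\tilde r}=-\big(H_\epsilon^2+2(G_-H_\epsilon')^2\big)\tilde r+O(1).$$
Consequently $\ell(t_1)\le C$ and $G_-(t_1)\ge\epsilon^{-2}/5$.

*Step 3: saturation.* Let $P(\mu)=\int_0^\mu H_\epsilon/H_\epsilon'$, an increasing function. We have
$$H_\epsilon'\ge3\epsilon^2\varsigma'(2\epsilon\mu),\qquad H_1'\le3\varsigma'(\mu),\qquad|H_\epsilon''|\le2\epsilon H_\epsilon'.$$
These inequalities imply:

- $P'\le C\epsilon^{-2}$ for $|\mu|\le1/\epsilon$;
- $P'H_1'\le4\epsilon^{-2}$ for all $\mu$;
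- $|P''|\le P'$, and hence $P'\le C\epsilon^{-2}+|P|$, for all $\mu$.

Put $D=P(\mu)-G_-^2$. The terms containing $r_3$ cancel in $\dot D$, leaving
$$|\dot D|\le C\epsilon^{-2}+C\epsilon^2|D|.$$
Since $|D(0)|\le C\epsilon^{-2}$, we get $|D(t_1)|\le C\epsilon^{-3}$. For small $\epsilon$,
$$P(\mu(t_1))\ge\epsilon^{-4}/25-C\epsilon^{-3}>P(1/\epsilon).$$
Thus $\mu(t_1)>1/\epsilon$.

*Step 4: the plateau.* Let $t_2\le T_*$ be maximal such that $s(t_2)-s(t_1)\le\epsilon^{-1/2}$. On $[t_1,t_2]$, $M$ moves by $O(\epsilon^{-1/2})$, so $\mu\ge0.95/\epsilon$. In the first two sequences, the logit of $x_0$ then exceeds the other logit by at least $0.9/\epsilon$. Their outputs lie within $2e^{-0.9/\epsilon}$ of $x_0$.

Put $\kappa=e^{-1/(2\epsilon)}$. By (17), $|f_1-f_2|\le\kappa$ on this interval. Since
$$\ell=\tfrac14(r_1+r_2)^2+\tfrac12r_3^2+\tfrac14(2-f_1+f_2)^2,$$
the function $E=\ell-1+\kappa$ satisfies $0\le E\le(r_1+r_2)^2+r_3^2+3\kappa$.

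Next, $K(x_0,x_0)=4$, $K(x_0,z_{3,i})=O(\eta)$ and $K(z_{3,i},z_{3,i'})\ge1$. By (7) and the Lipschitz continuity of $K$,
$$\|\dot\theta\|^2\ge(r_1+r_2)^2+r_3^2-\kappa.$$
So $\dot E\le-E+4\kappa$, and $E(t)\le Ce^{-(t-t_1)}+4\kappa$.

By (3), the length travelled in $[t,t+1]\cap[t_1,t_2]$ is at most $\sqrt{E(t)}$. Summing over unit intervals gives
$$s(t_2)-s(t_1)\le C+2(T_*+1)\sqrt\kappa\le C'<\epsilon^{-1/2}.$$
Hence $t_2=T_*$, and $\ell(T_*)\ge1-\kappa\ge3/4$. Since $\ell$ is nonincreasing, the bound holds on all of $[0,T_*]$. ∎

## D Limitation

The constants $\lambda,R,m_0$ in (2) come from compactness and are not explicit. Theorem 3 rules out a general polynomial bound on $1/\lambda$, but we do not determine the necessary width. The admissible step size may depend on the width.

The readout remains in the kernel regime; it is the encoder that learns features. Assumption 1 excludes two permutations of one sentence under additive positional embeddings, because $M=0$ confuses them. Theorem 2 allows such inputs, but uses a flattened state in place of pooling. We treat only full-batch training with the squared loss.
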